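# On an exact angle condition for a trust region algorithm with infeasibility control

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhu proved global convergence of a trust region SQP algorithm in which a control set of $l$ past constraint violations replaces the penalty function or filter. That proof uses a full Cauchy decrease in the null space at every iterate. We determine how far this requirement can be relaxed when tangent steps are confined to subspaces. We work under Zhu's assumptions, with uniformly positive definite reduced Hessian approximations and a parameter condition met by the published values. Suppose that the poorly aligned subspaces, listed in order, have cosines with the projected gradient bounded below by a multiple of a positive sequence $a_j$. Then a stationary limit point is guaranteed if and only if $\sum_j a_j\min\{a_j,\hat a_j^{\nu}\}=\infty$. Here $\hat a_j$ is the $(l-1)$th smallest earlier term, and $\nu\ge1$ is determined by the switching rule. Consequently, each additional element of the control set strictly enlarges the class of admissible sequences. For random subspaces we obtain a sharp integral test. In particular, any fixed positive probability of missing the projected gradient can cause convergence to a non-KT point when a linear function is minimized on a sphere.

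## 1 Introduction

We study a method for the problem

$$\min f(x)\quad\text{s.t.}\quad c(x)=0,\tag{1}$$

with smooth $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$, $m\le n$.

The method is the algorithm TRIC of Zhu [1], which combines Byrd–Omojokun steps [3] with the acceptance mechanism of Zhu and Pu [2]. Like filter [4] and funnel [5,6] methods, it has no penalty parameter. Its distinguishing feature is a control set, which holds the $l$ smallest constraint violations recorded so far. The length $l$ is tuned in the experiments of [1], but the convergence theorem there is the same for every $l\ge2$.

TRIC computes every tangent step in the whole null space of the Jacobian. For large problems one would rather use a small subspace, which may occasionally be almost orthogonal to the projected gradient. Unconstrained methods tolerate this well. Zoutendijk's condition [7; 8, Theorem 3.2] only asks that the squared cosines between search directions and gradients have a divergent sum. For random models or subspaces, a fixed, sufficiently large probability of a good draw is enough [9–11]. Results of the latter kind also exist for SQP with a merit function [12].

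Two negative results are closest to ours. Leyffer [13] showed that a method whose steps are tied to the infeasibility can stall at a non-stationary point. Huang and Zhang [14] showed that probabilistic direct search can fail when good draws are too rare, because its step sizes become summable. In TRIC the radius is reset after every accepted step, and the damage is stored in the control set instead. Failure is then possible however close to one the probability of a good draw is.

The main contribution of this paper is the exact counterpart of Zoutendijk's condition for the control set. For a sequence $a=(a_j)_{j\ge0}$ in $(0,1]$, let $\hat a_j$ be the $(l-1)$th smallest of $a_0,\dots,a_{j-1}$, with $\hat a_j=1$ for $j<l-1$. Define

$$S_l(a):=\sum_{j\ge0}a_j\min\{a_j,\hat a_j^{\nu}\},\qquad \nu:=\max\Big\{1,\frac1{2\sigma_2}\Big\},\tag{2}$$

where $\sigma_2$ is the exponent in the switching rule. Let $a$ bound the cosines of the poorly aligned steps, in the sense of Definition 1 below. Then $S_l(a)=\infty$ guarantees a limit point that is a KT point or an infeasible stationary point. This uses the assumptions of [1], uniformly positive definite reduced Hessians, and the parameter condition (11). Conversely, one fixed cubic problem in $\mathbb R^4$ gives a counterexample for every $a$ with $S_l(a)<\infty$. Our examples use proper subspaces, so they limit extensions of the theorem in [1] without contradicting it.

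Section 2 states the algorithm. Sections 3 and 4 prove sufficiency and necessity. Section 5 treats random subspaces.

## 2 The algorithm

### 2.1 Step computation

The index $k$ counts iterates, and rejected trials are not numbered. Let $h=\frac12\|c\|^2$. Write $g_k$, $c_k$, $A_k$ for the objective gradient, constraint value and Jacobian at $x_k$, and $P_k$ for the orthogonal projector onto the null space of $A_k$.

At $x_k$ we choose a symmetric matrix $B_k$ and a matrix $Z_k$ with orthonormal columns and $A_kZ_k=0$. Both stay fixed until a step is accepted. Put $m_k(s)=g_k^Ts+\frac12s^TB_ks$. For a radius $\Delta$, the trial step is $s=v+t$. The normal step $v$ is the least-norm solution of

$$\min\|c_k+A_kv\|\quad\text{s.t.}\quad\|v\|\le\tau\Delta,\tag{3}$$

and the tangent step $t$ solves

$$\min m_k(v+t)\quad\text{s.t.}\quad t\in\operatorname{range}Z_k,\quad\|t\|^2\le\Delta^2-\|v\|^2.\tag{4}$$

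We call a trial *full* if $c_k+A_ks=0$. The quality of the subspace is measured by the cosine

$$\alpha_k:=\|Z_k^Tg_k\|/\|P_kg_k\|,\tag{5}$$

with $\alpha_k=1$ if $P_kg_k=0$.

### 2.2 Step acceptance

The control set has elements $H_{k,1}\ge\dots\ge H_{k,l}$, where $l\ge2$. Initially they all equal $u\ge\max\{h(x_0),1\}$. A trial is subjected to the tests

$$h(x_k)=0,\quad h(x_k+s)\le H_{k,1},\tag{6}$$

$$h(x_k)>0,\quad h(x_k+s)\le\beta h(x_k),\tag{7}$$

$$h(x_k)>0,\quad f(x_k+s)\le f(x_k)-\gamma h(x_k+s),\quad h(x_k+s)\le\beta H_{k,2}.\tag{8}$$

Let $\chi=\|Z_k^T(g_k+B_kv)\|$ and

$$\delta^f=-m_k(s),\qquad\delta^{f,t}=m_k(v)-m_k(s),\qquad\delta^c=h(x_k)-\tfrac12\|c_k+A_ks\|^2.$$

The switching rule is

$$\chi>\sigma_1\|c_k\|^{\sigma_2},\qquad\delta^f\ge\zeta\delta^{f,t}.\tag{9}$$

There are three types of trial.

- **$f$-type.** One of (6)–(8) holds, and so does (9). The trial is accepted if $f(x_k)-f(x_k+s)\ge\eta_1\delta^f$.
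- **$h$-type.** One of (6)–(8) holds and (9) fails. The trial is accepted.
- **$c$-type.** All of (6)–(8) fail. The trial is accepted if $h(x_k)-h(x_k+s)\ge\eta_1\delta^c>0$.

An accepted $h$-type or $c$-type step replaces $H_{k,1}$ by the *entry*

$$h_k^+:=(1-\theta)h(x_k)+\theta h(x_{k+1}).\tag{10}$$

The parameters $\beta,\gamma,\theta,\zeta,\eta_1,\sigma_1,\sigma_2,\tau,\tau_1$ lie in $(0,1)$, with $\gamma<\beta$. As in [1], we take $\beta$ close to one. Specifically, we assume throughout that

$$\beta\ge1-\eta_1,\tag{11}$$

which the values $\beta=0.9999$, $\eta_1=10^{-4}$ of [1] satisfy. A full $c$-type trial is then never accepted, because its acceptance would imply (7).

### 2.3 The algorithm

**Algorithm 1** TRIC with subspace tangent steps

> **Step 1:** Stop if $x_k$ is *stationary*, meaning that it is a KT point or that $A_k^Tc_k=0\ne c_k$.
>
> **Step 2:** Choose $Z_k$ and $B_k$. If $c_k=0$ and $Z_k^Tg_k=0$, set $s_k=0$ and go to Step 5.
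>
> **Step 3:** Start from a radius in $[\bar\Delta,\hat\Delta]\subset(0,\infty)$ determined by the earlier iterations. Multiply it by $\tau_1$ until a trial is accepted. Denote the accepted step and radius by $s_k$ and $\Delta_k$.
>
> **Step 4:** Update the control set if the step is $h$-type or $c$-type.
>
> **Step 5:** Set $x_{k+1}=x_k+s_k$, increase $k$ and return to Step 1.

*Remark 1* The radius rules of [1] are a special case of Step 3. If every $Z_k$ spans the null space of $A_k$, we recover TRIC.

## 3 Global convergence

We consider infinite runs under the following hypotheses.

**Assumptions**

- A1. The functions $f$ and $c$ are of class $C^2$.
- A2. All iterates and trial points lie in a compact convex set $\Omega$.
- A3. The matrices $B_k$ are bounded.
- A4. For some $\kappa_h,\kappa_\sigma>0$, $h(x)\le\kappa_h$ implies $\sigma_{\min}(A(x))\ge\kappa_\sigma$.
- A5. The matrices $Z_k^TB_kZ_k$ are uniformly positive definite.

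Only A5 is additional to [1].

**Definition 1** Let $a$ be a sequence in $(0,1]$. A run is *$a$-aligned* if there are $\kappa>0$ and indices $k_0<k_1<\cdots$ such that $\alpha_{k_j}\ge\kappa a_j$ for all $j$, and $\alpha_k\ge\kappa$ for all other $k$.

This includes the hypothesis $\alpha_k\ge\kappa a_k$ and also allows extra well-aligned steps to be inserted. The construction in Sect. 4 uses this freedom.

The first lemma is essentially Lemmas 2 and 10 of [1].

**Lemma 1** *We have $h(x_k)\le H_{k,1}$. The control set consists of the $l$ smallest among $l$ copies of $u$ and all earlier entries, and these are positive. With $q=1-\theta+\theta\beta<1$, if $i$ steps of $h$-type lie between $x_k$ and a later iterate $x_{k'}$, then*

$$H_{k',1}\le q^{\lfloor i/l\rfloor}H_{k,1}.\tag{12}$$

*Proof* At a feasible iterate, (9) holds and $\delta^c=0$ for every trial. Hence entries arise only when $c_k\neq0$, and they are positive.

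Suppose that $h(x_k)\le H_{k,1}$. Every accepted step has $h(x_{k+1})\le H_{k,1}$, so $h_k^+\le H_{k,1}$. If an entry is made, then either $h(x_{k+1})\le h(x_k)$, which gives $h(x_{k+1})\le h_k^+$, or (8) gives $h(x_{k+1})\le H_{k,2}$. In both cases $h(x_{k+1})\le H_{k+1,1}$, and the first two claims follow by induction.

An $h$-type step has $h(x_{k+1})\le\beta H_{k,1}$, so $h_k^+\le qH_{k,1}$. Thus $l$ such entries reduce the largest element by the factor $q$. □

In particular, $H_{k,2}$ is the $(l-1)$th smallest of these numbers and is non-increasing in $k$.

The next two lemmas concern a single iterate at which

$$\|A_k^Tc_k\|\ge\epsilon\|c_k\|,\qquad\|c_k\|+\|Z_k^Tg_k\|\ge\epsilon a_k\tag{13}$$

for some $\epsilon>0$ and $a_k\in(0,1]$. We write $X\lesssim Y$ if $X\le CY$, where $C$ depends only on $\epsilon$, the problem, $\Omega$, the parameters and the constants in the assumptions.

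By A4 and $\Delta\le\hat\Delta$, we have $\|v\|\lesssim\|c_k\|$. For the same reason there is a constant $\mu$ such that every trial with $\Delta\ge\mu\|c_k\|$ is full. Boundedness, the Cauchy decrease bound [8, Lemma 4.3] and Taylor's theorem give, respectively,

$$\big|\chi-\|Z_k^Tg_k\|\big|+|\delta^f-\delta^{f,t}|\lesssim\|c_k\|,\tag{14}$$

$$\delta^{f,t}\gtrsim\chi\min\{\chi,\Delta\},\qquad\delta^c\gtrsim\|c_k\|\min\{\|c_k\|,\Delta\},\tag{15}$$

$$|f(x_k)-f(x_k+s)-\delta^f|+\|c(x_k+s)-c_k-A_ks\|\lesssim\Delta^2.\tag{16}$$

The following estimate is a quantitative form of an argument in [4] and [1, Lemma 8].

**Lemma 2** *Assume A1–A4 and (13), and put $R_k=H_{k,2}^{1/4}$. Every $f$-type trial has $\chi\gtrsim a_k$. Step 3 terminates, and*

$$\Delta_k\gtrsim\|c_k\|^{\max\{\sigma_2,1/2\}},\qquad\Delta_k\gtrsim\min\big\{a_k,\max\{R_k,\|c_k\|^{1/2}\}\big\}.\tag{17}$$

*Proof* Since the first radius is at least $\bar\Delta$, it suffices to prove (17) for every rejected radius $\Delta$.

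An $f$-type trial has $\chi\gtrsim\|c_k\|^{\sigma_2}\gtrsim\|c_k\|$, so (13) and (14) give $\chi\gtrsim a_k$. If it is rejected, then (15) and (16) give $\Delta^2\gtrsim\chi\min\{\chi,\Delta\}$. Hence $\Delta\gtrsim\chi\gtrsim\max\{a_k,\|c_k\|^{\sigma_2}\}$.

For a rejected $c$-type trial, (15) and (16) give

$$\|c_k\|\Delta^2+\Delta^4\gtrsim\|c_k\|\min\{\|c_k\|,\Delta\},$$

and therefore $\|c_k\|\lesssim\Delta^2$. Suppose in addition that $\Delta\le\omega\min\{a_k,R_k\}$ for a small constant $\omega$. Then $\|c_k\|\lesssim\omega a_k\Delta$, so the trial is full and $\chi\gtrsim a_k$. By (14)–(16),

$$f(x_k)-f(x_k+s)\gtrsim a_k\Delta,\qquad h(x_k+s)\lesssim\Delta^4\le\min\{\omega^3a_k\Delta,\ \omega^4H_{k,2}\}.$$

For small $\omega$ this implies (6) or (8), a contradiction. Thus $\Delta\gtrsim\max\{\|c_k\|^{1/2},\min\{a_k,R_k\}\}$. □

**Lemma 3** *Assume A1–A4 and (13). There is a constant $\bar c>0$ such that the accepted step is full, and hence not $c$-type, whenever $\|c_k\|\le\bar c$. If the accepted step makes an entry, then $\|c_k\|\gtrsim a_k^{2\nu}$.*

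*Proof* The exponent in the first bound of (17) is less than one. Hence $\Delta_k\ge\mu\|c_k\|$ when $\|c_k\|$ is small.

Now let $\|c_k\|\le\omega a_k^{2\nu}$ for a small constant $\omega$. The step is not $c$-type, and $\chi\gtrsim a_k$ by (13) and (14). Since $2\nu\sigma_2\ge1$, we have $\|c_k\|^{\sigma_2}\le\omega^{\sigma_2}a_k$, so the first inequality of (9) holds. Since $\nu\ge1$, we have $\|c_k\|^{1/2}\le\omega^{1/2}a_k$. Then (15) and (17) give

$$\delta^{f,t}\gtrsim a_k\|c_k\|^{1/2}\ge\omega^{-1/2}\|c_k\|.$$

By (14), the second inequality of (9) also holds. The step is therefore $f$-type and makes no entry. □

We can now prove sufficiency.

**Theorem 1** *Assume A1–A5 and (11). If an infinite run is $a$-aligned and $S_l(a)=\infty$, then it has a stationary limit point.*

*Proof* Inserting terms equal to one into $a$ does not decrease $S_l(a)$. We may therefore assume that $\alpha_k\ge\kappa a_k$ for all $k$.

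Suppose that no limit point is stationary. Then the closure of $\{x_k\}$ is compact and contains no stationary point. Together with A4, this gives $\epsilon'>0$ such that $\|A_k^Tc_k\|\ge\epsilon'\|c_k\|$ and $\|c_k\|+\|P_kg_k\|\ge\epsilon'$ for all $k$. Hence (13) holds for all $k$ with a single $\epsilon$. Let $w_k$ be the $k$th term of (2). We show that $\sum w_k<\infty$.

An accepted $c$-type step has $\|c_k\|>\bar c$, so $\delta^c\gtrsim1$ by (15) and (17). It lowers $\sum_iH_{k,i}$ by at least $\theta\eta_1\delta^c$. There are thus finitely many such steps.

By Lemma 1, the sum of $\|c_k\|^p$ over $h$-type steps is finite for every $p>0$. Lemma 3 gives $w_k\le a_k\lesssim\|c_k\|^{1/(2\nu)}$ at these steps, so their terms are summable. Their lengths are summable too. Indeed, A5 gives $\|t\|\lesssim\chi$, and then (15) gives $\|t\|^2\lesssim\delta^{f,t}$. If the first inequality of (9) fails, then $\|t\|\lesssim\|c_k\|^{\sigma_2}$. If the second fails, then (14) gives $\|t\|\lesssim\|c_k\|^{1/2}$.

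Thus the steps that are not $f$-type change $f$ by a finite total amount. Since $f$ is bounded on $\Omega$, the decreases at $f$-type steps are summable.

By (10) and Lemma 3, every entry satisfies $h_j^+\gtrsim a_j^{4\nu}$. Lemma 1 then gives $R_k\gtrsim\hat a_k^{\nu}$. At an $f$-type step, (15) and Lemma 2 yield

$$f(x_k)-f(x_{k+1})\gtrsim a_k\min\{a_k,R_k\}\gtrsim w_k.$$

Hence $S_l(a)<\infty$, a contradiction. □

*Remark 2* Assumption A5 was used only to bound the lengths of $h$-type steps. By (12) and $R_k\gtrsim\hat a_k^\nu$, only $O(\log(2/\hat a_k))$ such steps precede $x_k$. Without A5, a run with $\alpha_k\ge\kappa a_k$ and no stationary limit point therefore still satisfies $\sum_{j<k}w_j\lesssim\log(2/\hat a_k)$. For $a\equiv1$ this is impossible, in agreement with [1].

## 4 Sharpness of the condition

Consider the problem in $x=(\xi_1,\dots,\xi_4)\in\mathbb R^4$ given by

$$c(x)=\xi_4-\xi_2\xi_3-\xi_2^3,\qquad f(x)=-\xi_1+c(x),\tag{18}$$

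and take $B_k=I$. Everywhere $\|\nabla c\|\ge1$ and the projected gradient is $-e_1$, so there is no stationary point. Adding $\max\{\xi_1-2,0\}^3$ to $f$ creates minimizers without affecting anything below.

In this section we omit the iteration index, and subscripts on $s$ and $d$ denote components. Iterates will lie in the unit ball and $|c|$ will be small.

We take $Z=d$, a unit vector with $\nabla c^Td=0$ and $d_1=\alpha\in(0,\frac12]$. Then $\alpha$ is the cosine (5), and (13) holds with $\epsilon=1$ and $\alpha$ in place of $a_k$. Moreover,

$$\chi=\alpha,\qquad t=\lambda d,\qquad\lambda=\min\{\alpha,(\Delta^2-\|v\|^2)^{1/2}\},\qquad\|v\|\le|c|.$$

Put $Q(s)=s_2(s_3+3\xi_2s_2+s_2^2)$. Then $c(x+s)=c+\nabla c^Ts-Q(s)$. A full trial therefore satisfies

$$c(x+s)=-Q(s),\quad f(x)-f(x+s)=\alpha\lambda+c+Q(s),\quad\delta^f=\alpha\lambda+c-\tfrac12\|s\|^2.\tag{19}$$

We say that $d$ has *curvature* $\rho\in[-2,2]$ if $d_3+3\xi_2d_2=\rho d_2$. The numbers $\alpha$, $\rho$ and the sign of $d_2$ determine $d$ continuously. We then have $|d_2|\gtrsim1$ and

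$$Q(v+\lambda d)=\lambda^2d_2^2(\rho+\lambda d_2)+O\big(|c|(\lambda+|c|)\big).\tag{20}$$

Finally, let $z=(2H_2)^{1/2}$, where $H_2$ is the current second element of the control set.

**Lemma 4** *For fixed $\alpha$, all but countably many directions $d$ make every trial point infeasible. As long as no iterate is feasible, the current and next iterates both satisfy $|c|\le z/\sqrt\theta$.*

*Proof* For each of the countably many trial radii, $v$ and $\lambda>0$ do not depend on $d$. As $d$ varies, $(s_2,s_3)$ runs over an ellipse. The value $c(x+s)$ is a cubic in $(s_2,s_3)$ with leading form $-s_2^3$. It is not divisible by the equation of an ellipse, so it has finitely many zeros there.

For the second claim, $\theta h(x)\le H_2$ holds initially. If it holds at $x$, then $h(x+s)\le\max\{h(x),H_2\}\le H_2/\theta$ for the accepted step. If an entry $h^+$ is made, the new second element is at least $\min\{H_2,h^+\}\ge\theta h(x+s)$. □

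The construction uses three kinds of step. Define $y(\alpha)=\sigma_1^{-1/\sigma_2}\alpha^{2\nu}$.

**Lemma 5** *Let $\|x\|\le1$ and $0<|c|\le z/\sqrt\theta$, with $z$ sufficiently small.*

*(a) If $d$ has curvature in $[1,2]$, then the accepted step is full and $\lambda\lesssim\min\{\alpha,z^{1/2}\}$.*

*(b) If $0<y\le\sqrt\beta\,z$, there is a direction with $\alpha=\frac12$ whose accepted step is full, has $\lambda\lesssim z^{1/3}$, and gives $c(x+s)=-y$.*

*(c) If $c=-y(\alpha)$, there is a direction with cosine $\alpha$ whose accepted step is full and $h$-type, has $\lambda\lesssim z^{1/(2\nu)}$, ends at an infeasible point, and makes an entry at most $\frac12y(\alpha)^2$.*

*Proof* (a) The step is full by Lemma 3, and $|Q(s)|\lesssim z$ as in Lemma 4. Since $\rho+\lambda d_2\ge\frac12$, (20) gives $\lambda^2\lesssim z$.

(b) Let $\Lambda$ be a large constant, fixed before $z$ is taken small. One of the trial radii, $\Delta_*$, lies in $[\Lambda z^{1/3},\Lambda z^{1/3}/\tau_1)$. This trial and all earlier ones are full. Its tangent length is $\lambda_*=(1+o(1))\Delta_*$, and the earlier ones have $\lambda\ge\lambda_*/\tau_1$.

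Take $d_2>0$. By (20), $Q(v+\lambda_*d)$ is negative for $\rho=-1$ and exceeds $z$ for $\rho=1$. Choose $\rho\in(-1,1)$ so that it equals $y$. Then (20) gives

$$\rho+\lambda_*d_2\ge-O(z/\lambda_*)=-o(\lambda_*).$$

Every earlier trial therefore has $\rho+\lambda d_2\gtrsim\lambda$, and so $Q(s)\gtrsim\lambda^3\gtrsim\Lambda^3z$, with constants independent of $\Lambda$. For large $\Lambda$ this makes $h(x+s)>\max\{h(x),H_2\}$, and the trial is rejected.

At $\Delta_*$ we have $h(x+s)=y^2/2\le\beta H_2$. By (19), both $\delta^f$ and the actual decrease of $f$ equal $(1+o(1))\lambda_*/2$. Thus (8) holds and the trial is accepted.

(c) Here $\alpha\lesssim z^{1/(2\nu)}$, so the first trial is full and has $\lambda=\alpha$. If $d_2=0$, then $Q(s)=O(|c|(\alpha+|c|))=o(|c|)$. By continuity and Lemma 4, a nearby direction gives $0<|c(x+s)|\le\sqrt\beta\,|c|$, which is (7).

If $\nu=1$, then (19) gives $\delta^f\le\alpha^2/2-y(\alpha)<0$. If $\nu>1$, then $\chi=\sigma_1|c|^{\sigma_2}$. In either case (9) fails, so the step is $h$-type, and its entry is at most $h(x)$. □

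**Theorem 2** *Fix any parameters satisfying (11), and let $a$ be a sequence in $(0,1]$ with $S_l(a)<\infty$. On problem (18) with $B_k=I$, there is an $a$-aligned run that stays in the unit ball. It satisfies A1–A5 and has no stationary limit point.*

*Proof* Start at $x_0=(0,0,0,-\varepsilon)$. Below, $o(1)$ refers to $\varepsilon\to0$.

For the first $l$ steps take $\alpha=\sigma_1|c|$, and use Lemma 4 to avoid feasible points. The first trial is full and has $|c(x+s)|\lesssim c^2$, so (7) holds, while (9) fails. These steps are therefore $h$-type. They have total length $O(\varepsilon)$ and leave $H_1\le\varepsilon^2/2$.

Next process $j=0,1,2,\dots$ in turn, with $y_j=y(a_j/2)$.

- If $y_j\le\sqrt\beta\,z$, take a step from Lemma 5(b) with $y=y_j$, followed by a step from Lemma 5(c) with $\alpha=a_j/2$.
- Otherwise take an *ordinary* step from Lemma 5(a), with $\alpha=a_j/2$, curvature in $[1,1+2^{-j}]$ and $\xi_2d_2\le0$. Choose it to end at an infeasible point.

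This run is $a$-aligned, since the first $l$ cosines are positive and all other inserted steps have cosine $\frac12$. Lemma 5 applies as long as the iterates lie in the unit ball. We show that up to and including a first exit they would all have norm $o(1)$, so no exit occurs.

First, when index $j$ is reached,

$$z\lesssim\hat a_j^{2\nu}.\tag{21}$$

This is trivial for $j<l-1$. Otherwise consider $l-1$ indices $i<j$ with $a_i\le\hat a_j$. If one of them led to an ordinary step, then $z<y_i/\sqrt\beta$ from that time on. If none did, each made an entry at most $y_i^2/2$, and Lemma 1 gives $z\le\max_iy_i$. This proves (21).

By (21), Lemma 5(a) and dominated convergence,

$$\sum_{\rm ordinary}\lambda^2\le\sum_{\rm ordinary}\alpha\lambda\lesssim\sum_ja_j\min\{a_j,\hat a_j^\nu,\varepsilon^{1/2}\}=o(1).$$

Each pair of steps from Lemma 5(b) and (c) contains an $h$-type step. By (12), the tangent lengths of all these pairs have sum $o(1)$. All steps are full, so $|c(x+s)|\lesssim\lambda^2+c^2$. Summing gives $\sum\|v\|\le\sum|c|=o(1)$.

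It remains to bound the four coordinates.

- The coordinate $\xi_1$ moves by $\sum\alpha\lambda=o(1)$ in total.
- Ordinary tangent steps have length $o(1)$ and point towards $\xi_2=0$. All other displacements have total length $o(1)$. Hence $\xi_2=o(1)$.
- An ordinary step changes $\xi_3-\xi_2+\frac32\xi_2^2$ by $O(2^{-j}\lambda+\lambda^2+\|v\|)$, and any other step changes it by $O(\|s\|)$. Hence $\xi_3=o(1)$.
- Finally, $\xi_4=c+\xi_2\xi_3+\xi_2^3=o(1)$. □

Call $a$ *admissible* if every infinite $a$-aligned run satisfying A1–A5 has a stationary limit point.

**Corollary 1** *Under (11), a sequence $a$ in $(0,1]$ is admissible if and only if $S_l(a)=\infty$. In particular, for $p>0$:*

*(a) The sequence $a_j=(j+1)^{-p}$ is admissible if and only if $p(1+\nu)\le1$.*

*(b) Let $a_j=j^{-p}$ when $j=2^{2^i}$ for some $i\ge0$, and $a_j=1$ otherwise. This sequence is admissible if and only if $p\nu\le2^{l-1}$. The class of admissible sequences thus increases strictly with $l$.*

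*(c) For every infinite index set $J$, some sequence equal to one outside $J$ is inadmissible for every $l$.*

*Proof* The criterion combines Theorems 1 and 2. In (a), $\hat a_j$ is comparable to $a_j$.

In (b), put $N_i=2^{2^i}$. The terms with $j=N_i$ are summable. For large $i$ and $N_i<j<N_{i+1}$ we have $\hat a_j=N_{i-l+2}^{-p}$. These terms add up to a quantity comparable to $N_{i-l+2}^{\,2^{l-1}-p\nu}$, which gives the threshold. The classes are nested because $S_l(a)\le S_{l+1}(a)$.

In (c), write $J=\{j_0<j_1<\cdots\}$ and take $a_{j_i}=2^{-i}/(1+j_{2i})$. For large $i$, the terms with $j_i<j\le j_{i+1}$ add up to at most $2^{-(i-l+2)}$. □

## 5 Random subspaces

Let $Z_k$ now be random, and let $\mathcal F_k$ be the history before it is drawn. The construction of Sect. 4 selects its subspaces adversarially, so failure needs a separate argument here. We use the problem

$$\min e_n^Tx\quad\text{s.t.}\quad K(\|x\|^2-1)=0,\qquad\|x_0\|=1,\quad e_n^Tx_0=-\tfrac12,\quad B_k=I.\tag{22}$$

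The closed ball $G$ of radius $\frac14$ about $x_0$ contains no KT point.

**Theorem 3** *Assume (11), and let $\varphi:(0,1]\to(0,\infty)$ be non-decreasing and concave.*

*(a) Suppose that $\mathbb P(\alpha_k^\nu\le w\mid\mathcal F_k)\le\varphi(w)$ for $0<w<1$ and that $\int_0^1dw/\varphi(w)=\infty$. Then almost surely, if the run is infinite and satisfies A1–A5, it has a stationary limit point.*

*(b) Suppose that $\mathbb P(\alpha_k^\nu\le w\mid\mathcal F_k)\ge\varphi(w)$ for $0<w<1$ whenever $P_kg_k\ne0$, and that $\int_0^1dw/\varphi(w)<\infty$. Then on (22), with probability tending to one as $K\to\infty$, the iterates converge to a feasible point that is not a KT point.*

*Proof* (a) If the run stops, set all remaining $\alpha_k$ equal to one. Divergence of the integral forces $\varphi(0+)=0$, so all $\alpha_k$ are positive almost surely. By Theorem 1 it suffices to show that $S_l(\alpha)=\infty$ almost surely.

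Let $U_0=1$ and $U_k=\min_{j<k}\alpha_j^\nu$. Sums of such successive minima are classical [15], and we give the short argument needed here. With $N(w)=\#\{k:U_k>w\}$,

$$\sum_kU_k=\int_0^1N(w)\,dw,\qquad\mathbb P(N(w)\le M)\le M\varphi(w)\quad(M>0).$$

Suppose that an event $E=\{\sum_kU_k\le C\}$ has probability $2p>0$. For each $w$, the event $E\cap\{N(w)>p/\varphi(w)\}$ has probability at least $p$. Then $C\ge p^2\int_0^1dw/\varphi(w)=\infty$, which is absurd. Hence $\sum_kU_k=\infty$ almost surely.

Choose $w_0\in(0,1)$ with $\varphi(w_0)\le\frac12$, and put $X_k=U_k\mathbf 1\{\alpha_k^\nu>w_0\}$. The $k$th term of $S_l(\alpha)$ is at least $w_0^2X_k$, and $\mathbb E(X_k\mid\mathcal F_k)\ge U_k/2$. For $\mathcal F_{k+1}$-measurable $X_k\in[0,1]$, Lévy's extension of the Borel–Cantelli lemma [16] says that $\sum X_k$ and $\sum\mathbb E(X_k\mid\mathcal F_k)$ almost surely diverge together. This proves (a).

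(b) Put

$$D_k=(\|x_k\|^2-1)^{1/2},\qquad T_k=(2H_{k,1})^{1/4}K^{-1/2}.$$

We first show by induction that, for large $K$, every accepted step is full and $D_{k+1}=\|s_k\|$. In particular, $D_k$ is real, and $D_k\le T_k\le T_0=(2u)^{1/4}K^{-1/2}$ by Lemma 1.

A full trial has $v=-D_k^2x_k/(2\|x_k\|^2)$ and $\|x_k+s\|^2-1=\|s\|^2$. Since $f$ is linear and $B_k=I$, every $f$-type trial is accepted. If $D_k=0$, all trials are full and short ones satisfy (6). If $D_k>0$ and $K$ is large, the first radius exceeds $D_k$, and every trial with $\Delta\ge\tau_1\beta^{1/4}D_k$ is full. A full trial with $\Delta\le\beta^{1/4}D_k$ satisfies (7) and is accepted. This completes the induction and shows that no $c$-type step is accepted.

Let $x_k\in G$ and $D_k>0$. Then $P_kg_k\ne0$ and $\chi\le\alpha_k$. For the accepted step,

$$\delta^f\le\tfrac12\alpha_k^2-g_k^Tv\le\tfrac12\alpha_k^2-\tfrac2{25}D_k^2.$$

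The step is therefore $h$-type if

$$\alpha_k\le D_k/3\quad\text{or}\quad\alpha_k\le\sigma_1(KD_k^2)^{\sigma_2}.\tag{23}$$

For $K\ge1$, one of these holds whenever $\alpha_k^\nu\le\kappa_0D_k$, where $\kappa_0=\min\{\frac13,\sigma_1^\nu\}$. By concavity, $\psi(w)=w/\varphi(w)$ is non-decreasing, so

$$\mathbb P(\text{step }k\text{ is }h\text{-type}\mid\mathcal F_k)\ge\varphi(\kappa_0D_k)\ge\kappa_0D_k/\psi(T_k).$$

Let $L$ be the first index with $x_L\notin G$, or $L=\infty$ if there is none. Summing and using (12), we obtain

$$\mathbb E\sum_{k<L}D_k\le\frac1{\kappa_0}\mathbb E\sum_{h\text{-type}}\psi(T_k)\le\frac l{\kappa_0}\sum_{i\ge0}\psi(q^{i/4}T_0)\le\frac l{\kappa_0(1-q^{1/4})}\int_0^{T_0}\frac{dw}{\varphi(w)}.$$

The right side tends to zero as $K\to\infty$. If $L<\infty$, then $\sum_{k<L}D_k\ge\frac14-T_0\ge\frac18$. Markov's inequality thus gives $\mathbb P(L<\infty)\to0$. On $\{L=\infty\}$ the steps are almost surely summable and $D_k\to0$, so the iterates converge to a feasible point of $G$. □

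**Corollary 2** *Assume (11).*

*(a) Suppose that at every iterate, with conditional probability at least $p_0>0$, the subspace is trivial or orthogonal to the projected gradient. Then the failure in Theorem 3(b) occurs for every $l$, even if all other steps use the whole null space.*

*(b) Suppose that the subspaces are drawn uniformly, given the past, among those of dimension $r$ in the null space, where $1\le r<n-m$. The conclusion of Theorem 3(a) holds if $2\sigma_2r\ge1$, and that of Theorem 3(b) holds if $2\sigma_2r<1$.*

*(c) If $2\sigma_2r=1$ in (b), then on (22) with $K$ large, the probability of leaving $G$ within $M\ge2$ steps is $O(K^{-1/2}\log M)$.*

*Proof* For (a), take $\varphi\equiv p_0$.

In (b), let $n'$ be the dimension of the null space. When $P_kg_k\neq0$, $\alpha_k^2$ has the beta distribution with parameters $r/2$ and $(n'-r)/2$. Hence $\mathbb P(\alpha_k^\nu\le w\mid\mathcal F_k)$ is comparable to $w^{r/\nu}$. Also, $r\ge\nu$ is equivalent to $2\sigma_2r\ge1$. Apply Theorem 3 with $\varphi$ a multiple of $w$ or of $w^{r/\nu}$.

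In (c) we have $\nu=r$. Since $\sqrt K D_k\le(2u)^{1/4}$, the second condition in (23) makes a step from $G$ of $h$-type with conditional probability at least a constant times $\sqrt KD_k$. The steps preceded by fewer than $il$ steps of $h$-type therefore contribute $O(iK^{-1/2})$ to $\mathbb E\sum_{k<L}D_k$. Each later step contributes at most $q^{i/4}T_0$. Taking $i$ proportional to $\log M$ gives

$$\mathbb E\sum_{k<\min\{L,M\}}D_k=O(K^{-1/2}\log M),$$

and Markov's inequality finishes the proof. □

The value $\sigma_2=\frac12$ used in [1] is thus the smallest that permits a single uniformly random direction per step. At that value the convergence guarantee survives, but on (22) the median number of steps needed to leave $G$ is at least exponential in $\sqrt K$.
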